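# Attitude Tracking of Damped Flexible Spacecraft with Unknown Parameters under Multi-Tone Disturbances: Moving References and Minimal-Order Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact attitude tracking for a flexible spacecraft with damped, unmeasured modes. The inertia, coupling, damping and stiffness matrices are unknown, as are all parameters of a biased multi-tone disturbance, and no bounds on them are available. The number of tones on each axis has a known bound, and these bounds sum to $N$. First, given a bound on the number of modes, one polynomial control law tracks every reference with bounded angular velocity and acceleration, from every initial state. Second, for a reference with almost periodic angular velocity and acceleration, the bound on the number of modes can be dropped if and only if the angular velocity is a trigonometric polynomial. Third, for rest-to-rest and constant-rate manoeuvres, one smooth law with $3N+3$ states serves all such spacecraft, whatever their number of modes. Fewer states do not suffice even for one known spacecraft, so in this case plant uncertainty costs no controller state. The impossibility statements concern finite-order, time-invariant, locally Lipschitz laws whose state remains bounded.

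**Index Terms.** Flexible spacecraft, attitude tracking, adaptive control, internal model, controller order.

## I. Introduction

A spacecraft with large appendages must point accurately although its structural model is poorly known and periodic torques act on it persistently. A designer therefore needs to know how much prior information, and how many controller states, exact tracking requires.

For rigid spacecraft, adaptive tracking with unknown inertia is achieved in [2]. Sinusoidal disturbances are rejected by internal models in [3], [4] when the frequencies are known, and in [5] when they are not. Recent work on unknown frequencies covers nonlinear plants with known dynamics [7] and known linear plants with an unknown number of tones [8]. Laws that integrate the sign of the error reject wider classes of disturbances [9], but their dynamics are discontinuous. As for the order, minimal controllers for local regulation with a known exosystem are studied in [10], and a biased signal with $N$ tones can be identified with $3N+1$ states [11].

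For flexible spacecraft, disturbance rejection with known inertia and known frequencies is obtained in [6]. The result closest to ours is Theorem 3.1 of Bao, Lu, Deng and Chen [1], which allows both to be unknown. That theorem treats rest-to-rest manoeuvres only. Its control law contains the coupling and damping matrices, and its gain must exceed a threshold that depends on these matrices, the stiffness and the unknown frequencies. With a fully unknown inertia, three biases and $N$ unknown frequencies, the law has at least $21N+27$ states.

In this paper, we remove these restrictions. Throughout, the modes are damped and a bound on the number of tones per axis is known. Our results are as follows.

1. A polynomial law that uses no plant parameter tracks every reference with bounded angular velocity and acceleration, given a bound on the number of modes. If the desired angular velocity is a trigonometric polynomial with a known bound on its number of frequencies, the number of modes may be arbitrary (Theorem 3.1).
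2. If the desired angular velocity is constant, which includes the problem of [1], one smooth law of order $3N+3$ works for all spacecraft (Theorem 3.2).
3. Among time-invariant, locally Lipschitz laws with bounded state, the order $3N+3$ is minimal even for a known spacecraft. If the desired angular velocity and acceleration are almost periodic with infinitely many frequencies, the order must be at least the number of modes (Theorem 3.3).

Theorem 3.1 is built from established tools: the canonical adaptive internal model [12], [13], a dynamic gain [14], used in output regulation in [15], and filtered parameterizations [16]. The main difficulty lies in Theorem 3.2. There the disturbance alone occupies all $3N+3$ states, so none is left to store an adaptive gain. We let one monotone state search for both the gain and one bias. This draws on Mårtensson's search through a countable family of controllers [17] and on the trapping of slow variables studied by Tyukin et al. [18]. Our trapping argument uses a two-sided weighted estimate, which also covers solutions that linger near the unstable quaternion equilibrium.

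Section II states the problem. Section III contains the designs and the lower bounds, Section IV works out an example, and Section V concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $x^\times y$ is the cross product, $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^3$, and $D=d/dt$. The symbol $\operatorname{col}$ stacks vectors. A trigonometric polynomial is a constant plus finitely many sinusoids with arbitrary positive frequencies. The letter $c$ denotes positive constants that may change from line to line. They may depend on the spacecraft, the reference and the disturbance, but not on time.

## II. Problem Formulation and Preliminaries

We use the model of [1]. The unit quaternion $q=\operatorname{col}(q_v,q_4)$, the angular velocity $\omega\in\mathbb R^3$ and the modal vector $\eta\in\mathbb R^n$ obey

$$\dot q_v=\tfrac12(q_4I+q_v^\times)\omega,\qquad \dot q_4=-\tfrac12q_v^\top\omega, \tag{1}$$

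$$J\dot\omega+\omega^\times J\omega+\delta\ddot\eta=u+d,\qquad \ddot\eta+C\dot\eta+K\eta=-\delta^\top\dot\omega . \tag{2}$$

A spacecraft $(n,J,\delta,C,K)$ is called *admissible* if $J=J^\top$,

$$J_0:=J-\delta\delta^\top>0,\quad\text{and}\quad A:=\begin{bmatrix}0&I\\-K&-C\end{bmatrix}\text{ is Hurwitz}. \tag{3}$$

The first condition in (3) says that the kinetic energy is positive definite, which the Lyapunov function of [1] also needs. The second holds when $C$ and $K$ are symmetric positive definite, as assumed in [1].

Fix integers $N_1,N_2,N_3\ge0$ and let $N=N_1+N_2+N_3$. The class $\mathcal D$ consists of all disturbances

$$d_i(t)=C_{i0}+\sum_{j=1}^{N_i}C_{ij}\sin(b_{ij}t+l_{ij}),\qquad i=1,2,3. \tag{4}$$

Amplitudes may vanish, so each $N_i$ is only an upper bound.

A *reference* is a unit quaternion $q_d(t)$ generated through (1) by a $C^1$ angular velocity $\omega_d$, with $\omega_d$ and $\dot\omega_d$ bounded. An accelerating hub excites the appendages, and the forced motion satisfies

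$$\ddot\eta_d+C\dot\eta_d+K\eta_d=-\delta^\top\dot\omega_d . \tag{5}$$

Any two solutions of (5) approach each other exponentially. When $\dot\omega_d$ is almost periodic, we take the solution that is bounded on $\mathbb R$. In particular, $\eta_d=0$ when $\omega_d$ is constant.

Let $q_e=\operatorname{col}(q_{ev},q_{e4})$ be the quaternion product $q_d^{-1}q$, and let $\tilde\omega=\omega-\omega_d$. Then

$$\dot q_{ev}=\tfrac12q_{e4}\tilde\omega+\tfrac12q_{ev}^\times(\tilde\omega+2\omega_d),\qquad \dot q_{e4}=-\tfrac12q_{ev}^\top\tilde\omega . \tag{6}$$

Write $r_d=(q_d,\omega_d,\dot\omega_d)$. A *control law of order* $n_\chi$ is a system

$$u=\phi(\chi,q,\omega,r_d),\qquad \dot\chi=\psi(\chi,q,\omega,r_d),\qquad \chi\in\mathbb R^{n_\chi}, \tag{7}$$

where $\phi$ and $\psi$ are locally Lipschitz.

**Problem 2.1.** Given a family of admissible spacecraft and a family of references, find one law (7) with the following property. For every spacecraft and reference in these families, every $d\in\mathcal D$ and every initial state of plant and controller, the solution exists and is bounded on $[0,\infty)$, and

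$$\lim_{t\to\infty}\big(q_{ev},\ \omega-\omega_d,\ \eta-\eta_d,\ \dot\eta-\dot\eta_d\big)=0. \tag{8}$$

For $\omega_d=0$, (8) contains the objective $(q_{ev},\omega,\eta)\to0$ of [1]. As there, $q_{ev}=0$ means $q=\pm q_d$, and both signs represent the desired attitude.

**Remark 2.1.** Damping cannot be omitted. Let all $N_i\ge1$, $\omega_d=0$, $C=C^\top\ge0$ and $K=K^\top>0$, and suppose that $A$ is not Hurwitz. Then $\ddot\eta_0+C\dot\eta_0+K\eta_0=0$ has a nonzero sinusoidal solution. If $(q,\omega,\eta,\chi)$ is a closed-loop solution for $d=0$, then $(q,\omega,\eta+\eta_0,\chi)$ is one for $d=\delta\ddot\eta_0\in\mathcal D$. The two modal vectors cannot both tend to zero.

## III. Main Results

### A. Internal Model Design

The torque that sustains exact tracking is the bounded signal

$$u^*=J\dot\omega_d+\omega_d^\times J\omega_d+\delta\ddot\eta_d-d. \tag{9}$$

Put $s=\tilde\omega+q_{ev}$ and $z=\operatorname{col}(z_1,z_2)$, where $z_1=\eta-\eta_d$ and $z_2=\dot z_1+\delta^\top\tilde\omega$. From (2) and (5),

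$$\dot z=Az+\begin{bmatrix}-\delta^\top\\ C\delta^\top\end{bmatrix}\tilde\omega,\qquad J_0\dot s=u-u^*+f, \tag{10}$$

where $f=\omega_d^\times J\omega_d-\omega^\times J\omega-\delta\dot z_2+J_0\dot q_{ev}$. Since $\tilde\omega=s-q_{ev}$ and $|q_{ev}|\le1$, equations (6) and (10) give

$$|f|\le c\,(|z|+|q_{ev}|+|s|+|s|^2). \tag{11}$$

For integers $r_i\ge0$, let $(M_i,B_i)$ be the companion realization of $(D+1)^{r_i}x=u_i$ with state $v_i=\operatorname{col}(x,Dx,\dots,D^{r_i-1}x)$. The state is empty if $r_i=0$. With block diagonal $M$ and $B$, the internal model is

$$\dot v=Mv+Bu,\qquad v=\operatorname{col}(v_1,v_2,v_3). \tag{12}$$

Let $\vartheta$ be a solution of $\dot\vartheta=M\vartheta+Bu^*$. It is bounded because $M$ is Hurwitz. When $u^*$ is a trigonometric polynomial, we take $\vartheta$ to be one too. The error $\tilde v=v-\vartheta-BJ_0s$ satisfies

$$\dot{\tilde v}=M\tilde v+MBJ_0s-Bf. \tag{13}$$

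Define

$$y=\operatorname{col}(z,\tilde v),\qquad Z=\operatorname{col}(y,q_{ev},s),\qquad \rho=|s|^2+|s|^4 .$$

Then $Z\to0$ implies (8).

**Lemma 3.1.** There are a positive definite quadratic form $W_0$ and constants $\gamma,c_1>0$ such that, for every continuous input, $W=W_0(y)+\gamma(1-q_{e4})$ satisfies

$$\dot W\le-|y|^2-|q_{ev}|^2+c_1\rho. \tag{14}$$

*Proof:* Let $P_A,P_M>0$ solve $P_AA+A^\top P_A=-2I$ and $P_MM+M^\top P_M=-2I$. By (6), (10), (11), (13) and Young's inequality,

$$\begin{aligned}
D(\tilde v^\top P_M\tilde v)&\le-|\tilde v|^2+c(|z|^2+|q_{ev}|^2+\rho),\\
D(z^\top P_Az)&\le-|z|^2+c(|q_{ev}|^2+\rho),\\
4D(1-q_{e4})&=2q_{ev}^\top(s-q_{ev})\le-|q_{ev}|^2+\rho .
\end{aligned}$$

Add a large multiple of the second line to the first, and then add a large multiple of the third. $\square$

The next lemma serves all our designs. Let $E$ be a constant matrix. Let $\Phi(v,t)$ be the sum of a matrix that is linear in $v$, with constant coefficients, and a bounded continuous matrix function of $t$. Suppose that

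$$u^*=E\vartheta-\Phi(\vartheta,t)a+\Delta(t) \tag{15}$$

for some constant vector $a$. Consider

$$u=Ev-\Phi(v,t)\hat a+u_0-k(1+|s|^2)s,\qquad \dot{\hat a}=\Phi(v,t)^\top s-\ell, \tag{16}$$

where $k$, $u_0$ and $\ell$ are continuous signals. Write $\tilde a=\hat a-a$.

**Lemma 3.2.** Under (15) and (16),

$$J_0\dot s=-k(1+|s|^2)s-\Phi(v,t)\tilde a+g+u_0-\Delta,\qquad |g|\le c(|Z|+|s|^2). \tag{17}$$

Moreover, there is a constant $k^*$, independent of $k,u_0,\ell,\Delta$, such that $V=W+\frac12s^\top J_0s+\frac12|\tilde a|^2$ satisfies

$$\dot V\le-\tfrac12|Z|^2-(k-k^*)\rho-\tilde a^\top\ell+|u_0-\Delta|^2. \tag{18}$$

*Proof:* Substitution in (10) gives (17) with

$$g=f+E(v-\vartheta)-\big(\Phi(v,t)-\Phi(\vartheta,t)\big)a .$$

The bound on $g$ follows from (11) and $v-\vartheta=\tilde v+BJ_0s$. In $\dot V$, the terms containing $\Phi(v,t)\tilde a$ cancel. The remaining terms are estimated by

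$$\dot W\le-|Z|^2+(c_1+1)\rho,\qquad s^\top g\le\tfrac12|Z|^2+c\rho,\qquad s^\top(u_0-\Delta)\le\rho+|u_0-\Delta|^2 .$$

This proves (18). $\square$

We now obtain (15) for multi-tone torques. Let $r_2=2N_2+1$, $r_3=2N_3+1$ and $r_1\in\{2N_1,2N_1+1\}$. For a polynomial $p$ of degree less than $r_i$, let $[p]\in\mathbb R^{1\times r_i}$ list its coefficients in increasing order. For $\nu=(\nu_1,\nu_2,\nu_3)$ with integers $0\le\nu_i\le N_i$, define

$$\begin{aligned}
p_{ij}(\lambda)&=\lambda^{r_i-2N_i+2j}(\lambda+1)^{2(N_i-\nu_i)},\qquad 0\le j\le\nu_i,\\
E_i^\nu&=[(\lambda+1)^{r_i}-p_{i\nu_i}],\\
\Phi_i^\nu(v)&=\big([p_{i0}]v_i,\dots,[p_{i,\nu_i-1}]v_i,0,\dots,0\big)\in\mathbb R^{1\times N_i}.
\end{aligned} \tag{19}$$

Note that $p_{i\nu_i}$ is monic of degree $r_i$. Let $E^\nu$ and $\Phi^\nu(v)\in\mathbb R^{3\times N}$ be the corresponding block diagonal matrices. The first $\nu_i$ columns of the $i$th block of $\Phi^\nu$ are called *active*.

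**Lemma 3.3.** Suppose that each $u_i^*$ is a trigonometric polynomial with at most $\nu_i$ frequencies. Then

$$u^*=E^\nu\vartheta-\Phi^\nu(\vartheta)a+\beta^*\mathbf e_1 \tag{20}$$

for some $a\in\mathbb R^N$ and $\beta^*\in\mathbb R$, with $\beta^*=0$ if $r_1=2N_1+1$. If each $u_i^*$ has exactly $\nu_i$ frequencies, then the active columns of $\Phi^\nu(\vartheta(t))$ are linearly independent functions of $t$.

*Proof:* Let $x_i$ be the trigonometric polynomial with $(D+1)^{r_i}x_i=u_i^*$, so that $[p]\vartheta_i=p(D)x_i$. List its frequencies as $b_1,\dots,b_{\nu_i}$, adding arbitrary ones if necessary. Define $a_{ij}$ by

$$\prod_{j=1}^{\nu_i}(\lambda^2+b_j^2)=\lambda^{2\nu_i}+\sum_{j<\nu_i}a_{ij}\lambda^{2j}.$$

The operator $p_{i\nu_i}(D)+\sum_{j<\nu_i}a_{ij}p_{ij}(D)$ maps $x_i$ to a constant. This constant is zero if $r_i=2N_i+1$, because the operator then has the factor $D$. Since $u_i^*=E_i^\nu\vartheta_i+p_{i\nu_i}(D)x_i$, we obtain (20).

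If $x_i$ has exactly $\nu_i$ frequencies and $\sum_{j<\nu_i}\alpha_jp_{ij}(D)x_i=0$, then $\sum_{j<\nu_i}\alpha_j\lambda^{2j}$ vanishes at $2\nu_i$ points of the imaginary axis. Hence all $\alpha_j$ are zero. $\square$

### B. Adaptive Tracking of Moving References

Since $k^*$ is unknown, we first generate the gain dynamically:

$$\begin{aligned}
u&=Ev-\Phi\hat a-k(1+|s|^2)s,& \dot v&=Mv+Bu,\\
\dot{\hat a}&=\Phi^\top s,& \dot k&=|s|^2+|s|^4 .
\end{aligned} \tag{21}$$

We use two choices of $E$ and $\Phi$.

*1) General references:* Given $\bar n$, let $\bar N=\max_iN_i$ and $r_1=r_2=r_3=r:=2\bar n+2\bar N+1$. Let $\zeta\in\mathbb R^9$ consist of the entries of $\dot\omega_d$ and the six products $\omega_{dj}\omega_{dl}$, $j\le l$. Add a filter state $\zeta_f\in\mathbb R^{9r}$ and set

$$\begin{aligned}
\dot\zeta_f&=(I_9\otimes M_1)\zeta_f+(I_9\otimes B_1)\zeta,\\
E&=0,\qquad \Phi=\operatorname{block\,diag}_{i=1,2,3}\big(\operatorname{col}(v_i,\zeta_f,\zeta)^\top\big).
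\end{aligned} \tag{22}$$

*2) Multi-tone references:* Given $L\ge0$, let $N_i'=N_i+L^2+L$. Take $E=E^\nu$ and $\Phi=\Phi^\nu(v)$ from (19), with $N_i$ replaced by $N_i'$, $\nu_i=N_i'$ and $r_i=2N_i'+1$.

Both laws are polynomial in all their arguments. The second does not use $\dot\omega_d$.

**Theorem 3.1.**

(a) With choice 1), the law (21) has order $84(\bar n+\bar N)+70$. It solves Problem 2.1 for all admissible spacecraft with $n\le\bar n$ and all references.

(b) With choice 2), the law (21) has order $3N+9(L^2+L)+4$. It solves Problem 2.1 for all admissible spacecraft and all references for which $\omega_d$ is a trigonometric polynomial with at most $L$ frequencies in total.

*Proof:* We first verify (15) with a bounded, square-integrable $\Delta$.

In case (a), by (5) and (9), $u_i^*$ is the output of a linear time-invariant system with input $\zeta$. Its state consists of $\eta_d$, $\dot\eta_d$ and $2N_i+1$ variables generating $d_i$, so its dimension is at most $r$. With $\mathcal L$ the Laplace transform, it follows that

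$$P_i\,\mathcal Lu_i^*=Q_i\,\mathcal L\zeta+R_i .$$

Here $P_i$ is monic of degree $r$, $Q_i$ is a row of polynomials of degree at most $r$, and $R_i$ is a polynomial of degree less than $r$. Dividing by $\Lambda=(\lambda+1)^r$ gives

$$\mathcal Lu_i^*=\frac{\Lambda-P_i}{\Lambda}\mathcal Lu_i^*+\frac{Q_i}{\Lambda}\mathcal L\zeta+\frac{R_i}{\Lambda}.$$

In the time domain, up to exponentially decaying terms, the first summand is a constant linear combination of the entries of $\vartheta_i$. The second is such a combination of the entries of $\zeta_f$ and $\zeta$. The third decays exponentially. Thus (15) holds with exponentially decaying $\Delta$. The order is $3r+9r+3(10r+9)+1=42r+28$, as stated.

In case (b), $\dot\omega_d$ and $\ddot\eta_d$ contain only frequencies of $\omega_d$. The term $\omega_d^\times J\omega_d$ adds at most $L^2$ sums and differences of these frequencies. Hence $u_i^*$ has at most $N_i'$ frequencies, and Lemma 3.3 gives (15) with $\Delta=0$. The order is $\sum_i(3N_i'+1)+1$.

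In both cases, Lemma 3.2 with $u_0=0$ and $\ell=0$ yields

$$D\Big(V+\tfrac12(k-k^*)^2\Big)\le-\tfrac12|Z|^2+|\Delta|^2 .$$

Therefore $Z$, $\hat a$ and $k$ are bounded on the maximal interval of existence. So are $v=\tilde v+\vartheta+BJ_0s$, $\zeta_f$ and the plant state. The solution is thus defined for all $t\ge0$, $Z$ is square integrable, and $\dot Z$ is bounded. Barbalat's lemma gives $Z\to0$. $\square$

**Remark 3.1.** For $L=0$, part (b) solves the problem of [1] with $3N+4$ states. It requires no plant data, no frequency range, no gain condition and no excitation condition.

### C. Regulation with Minimal Order

Let $\omega_d$ be constant, so that $u^*\in\mathcal D$. We remove one more state by replacing both the gain $k$ and the integrator of the first axis with a single variable $\xi$. Accordingly, take

$$r_1=2N_1,\qquad r_2=2N_2+1,\qquad r_3=2N_3+1 .$$

A *setting* is a tuple $(\nu,k,\beta_0,h)$, where $\nu$ is as in (19), $k$ is a positive integer, and $\beta_0\in[-k,k]$ and $h\in(0,1]$ are rational. There are countably many settings. Fix a sequence of them, indexed by $m\ge1$, in which every setting occurs infinitely often and the $m$th one has $k\le m$. To meet the last condition, replace any offending term by a fixed setting with $k=1$.

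To the $m$th setting associate

$$F_m(\xi)=\big(E^\nu,\ \Phi^\nu(\cdot),\ k,\ \beta_0+h\cos\pi\xi\big).$$

Let $\varsigma:\mathbb R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $\big(E(\xi),\Phi(\xi,\cdot),k(\xi),\beta(\xi)\big)$ to be $F_1(\xi)$ for $\xi\le4$, and to be

$$F_m(\xi)+\varsigma(\xi-4m-3)\big(F_{m+1}(\xi)-F_m(\xi)\big)\qquad\text{for }4m\le\xi\le4m+4 .$$

These functions are $C^\infty$ and agree with $F_m$ on $[4m,4m+3]$. Moreover, $E(\xi)$ is bounded, $1\le k(\xi)\le1+|\xi|$, and $|\beta(\xi)|\le2k(\xi)$. The control law is

$$\begin{aligned}
u&=E(\xi)v-\Phi(\xi,v)\hat a+\beta(\xi)\mathbf e_1-k(\xi)(1+|s|^2)s,\\
\dot v&=Mv+Bu,\\
\dot{\hat a}&=\Phi(\xi,v)^\top s-\ell,\qquad \ell_j=\hat a_j\,\varsigma\big(\hat a_j^2-k(\xi)^2\big),\\
\dot\xi&=e^{-\xi}|s|^2 .
\end{aligned} \tag{23}$$

It depends only on $N_1,N_2,N_3$, and its order is $(2N+2)+N+1=3N+3$.

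**Theorem 3.2.** The $C^\infty$ law (23), of order $3N+3$, solves Problem 2.1 for all admissible spacecraft and all references with constant $\omega_d$.

*Proof:* Fix a spacecraft, a reference, a disturbance and an initial state.

*Step 1: It suffices to show that $\xi$ is bounded.* Let $\mu=1/(2c_1)$ and

$$V_b=\mu W+\tfrac12s^\top J_0s+\tfrac12|\hat a|^2 .$$

The terms containing $\Phi$ cancel in $\dot V_b$. We also have $\hat a^\top\ell\ge|\hat a|^2-2Nk(\xi)^2$ and

$$|E(\xi)v+\beta(\xi)\mathbf e_1-u^*+f|\le c\,\big(k(\xi)+|y|+|s|^2\big).$$

Hence (10), (14) and $k(\xi)\ge1$ give

$$\dot V_b\le-\mu|y|^2-\tfrac12\rho-|\hat a|^2+c|s|\big(k(\xi)+|y|+|s|^2\big)+2Nk(\xi)^2 .$$

Apply Young's inequality to $|s|k(\xi)$ and $|s||y|$. Since $c|s|^2+c|s|^3-\frac12|s|^4$ is bounded above and $1-q_{e4}\le2$, we obtain constants $c_2,c_3>0$, independent of $\xi$, such that

$$\dot V_b\le-c_2V_b+c_3k(\xi)^2 . \tag{24}$$

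As $\xi$ is nondecreasing, there is a constant $c_4$, depending on the initial state, with

$$V_b\le c_4(1+\xi^2),\qquad 0\le\dot\xi\le c_4e^{-\xi}(1+\xi^2). \tag{25}$$

Thus $\dot\xi$ is bounded and the solution exists for all $t\ge0$.

Suppose that $\xi$ is bounded. Then all states are bounded by (25), and

$$\int_0^\infty|s|^2dt=e^{\xi(\infty)}-e^{\xi(0)}<\infty .$$

So $\rho$ is integrable, and (14) shows that $Z$ is square integrable. Barbalat's lemma gives $Z\to0$, as required. We therefore assume that $\xi\to\infty$ and derive a contradiction.

*Step 2: Entry into a fixed bounded set.* Let $\nu_i$ be the exact number of frequencies of $u_i^*$. Take $a$ and $\beta^*$ from Lemma 3.3, and the corresponding $k^*$ from Lemma 3.2. Fix an integer

$$k\ge\max\{k^*,\ |a|+1,\ |\beta^*|+1\}.$$

Consider large indices $m$ whose setting has this $\nu$ and this $k$. Let $T_j$ be the first time at which $\xi=4m+j$, for $j=0,1,2,3$.

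By (25), $V_b(T_0)=O(m^2)$ and $1/(T_1-T_0)=O(m^2e^{-4m})$. On $[T_0,T_3]$ we have $k(\xi)=k$. Hence, for all sufficiently large such $m$, (24) gives

$$V_b\le1+c_3k^2/c_2\qquad\text{on }[T_1,T_3]. \tag{26}$$

We work on $[T_1,T_3]$ from now on. By (26), the constants in Step 3 are independent of $m$, $\beta_0$ and $h$.

*Step 3: A strict dissipation inequality.* Discard the inactive columns of $\Phi^\nu$ and the corresponding entries of $a$, $\hat a$ and $\ell$, which do not affect $u$. Put $\tilde\beta=\beta(\xi)-\beta^*$.

If $\ell_j\ne0$, then $|\hat a_j|>k\ge|a_j|+1$, and so $\tilde a_j\ell_j\ge|\ell_j|$. Lemma 3.2 with $u_0=\beta(\xi)\mathbf e_1$ and $\Delta=\beta^*\mathbf e_1$ therefore gives

$$\dot V\le-\tfrac12|Z|^2-|\ell|+\tilde\beta^2 .$$

To obtain dissipation in $\tilde a$, we add a cross term of the type used in [19]. Let $\Phi_*(t)=\Phi^\nu(\vartheta(t))$, and let $\bar\Gamma$ be the mean value of the trigonometric polynomial $\Phi_*^\top\Phi_*$. By Lemma 3.3, $\bar\Gamma>0$. The matrix

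$$\Gamma(t)=\int_0^t(\Phi_*^\top\Phi_*-\bar\Gamma)\,d\tau$$

is bounded, as are $\Phi_*$ and $\dot\Phi_*$. From (17), (23) and (26),

$$|J_0\dot s+\Phi_*\tilde a|\le c(|Z|+|\tilde\beta|),\qquad |\dot{\tilde a}|\le c|s|+|\ell| .$$

Set $V_c=s^\top J_0\Phi_*\tilde a+\tilde a^\top\Gamma\tilde a$, with $V_c=0$ if there are no active columns. The two terms $\pm|\Phi_*\tilde a|^2$ in $\dot V_c$ cancel. Since $s$ and $\tilde a$ are bounded by (26),

$$\begin{aligned}
\dot V_c&\le-\tilde a^\top\bar\Gamma\tilde a+c|\tilde a|(|Z|+|\tilde\beta|)+c(|s|^2+|\ell|)\\
&\le-c_5|\tilde a|^2+c_6(|Z|^2+\tilde\beta^2+|\ell|)
\end{aligned}$$

for some $c_5,c_6>0$.

Choose $\mu'>0$ so small that $\mu'c_6\le\frac14$ and $\mu'|V_c|\le\frac14(s^\top J_0s+|\tilde a|^2)$. Let $U=V+\mu'V_c$ and $X=\operatorname{col}(Z,\tilde a)$. Then

$$U=U_0+\gamma(1-q_{e4}),\qquad 0\le U_0\le c|X|^2 .$$

Note that $1-|q_{e4}|\le|q_{ev}|^2$. Hence $U\le c|X|^2$ when $q_{e4}\ge0$, and $|U-2\gamma|\le c|X|^2$ when $q_{e4}\le0$. Altogether, there are $c_7,c_8,c_9>0$ such that

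$$\dot U\le-c_7|X|^2+2\tilde\beta^2,\qquad \min\{U,|U-2\gamma|\}\le c_8|X|^2,\qquad 0\le U\le c_9 . \tag{27}$$

*Step 4: Choice of an interval.* Fix a rational $h\in(0,1]$ with $8h^2<c_7\gamma/c_8$, and a rational $\beta_0$ with $|\beta_0-\beta^*|\le h/2$. Then $(\nu,k,\beta_0,h)$ is a setting, so it occurs for arbitrarily large $m$. For these $m$, we have $|\tilde\beta|\le2h$ on $[T_1,T_3]$.

By (27), $\dot U<0$ whenever $U=\gamma$. Once $U\le\gamma$, it therefore remains so until $T_3$. Consequently, at least one of the following holds:

- $U\ge\gamma$ on $[T_1,T_2]$. In this case set $[\tau_1,\tau_2]=[T_1,T_2]$ and $\bar U=U-2\gamma$.
- $U\le\gamma$ on $[T_2,T_3]$. In this case set $[\tau_1,\tau_2]=[T_2,T_3]$ and $\bar U=U$.

In either case, $|\bar U|=\min\{U,|U-2\gamma|\}$ on $[\tau_1,\tau_2]$. Thus $|\bar U|\le c_8|X|^2$ and $|\bar U|\le c_9$ there.

At the two endpoints, $\cos\pi\xi$ takes the values $1$ and $-1$ in some order. So $\tilde\beta(\tau_1)$ and $\tilde\beta(\tau_2)$ have opposite signs and modulus at least $h/2$. Choose $t_0\in(\tau_1,\tau_2)$ with $\tilde\beta(t_0)=0$.

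*Step 5: This zero cannot be crossed.* Put

$$\varepsilon=\pi e^{-4m},\qquad \alpha=\frac{c_7}{2c_8},\qquad w(t)=e^{-\alpha|t-t_0|},\qquad Y=\int_{\tau_1}^{\tau_2}w|X|^2dt .$$

By (23), $|\dot{\tilde\beta}|\le\varepsilon|X|^2$, and so

$$|\tilde\beta(t)|\le\varepsilon\Big|\int_{t_0}^t|X|^2d\tau\Big| .$$

Since $w$ decreases away from $t_0$, we have $w|\tilde\beta|\le\varepsilon Y$. Evaluating this at the endpoints, and applying Fubini's theorem on each side of $t_0$, we obtain

$$w(\tau_j)\le\frac{2\varepsilon Y}{h}\quad(j=1,2),\qquad \int_{\tau_1}^{\tau_2}w|\tilde\beta|\,dt\le\frac{\varepsilon Y}{\alpha}. \tag{28}$$

In particular, $Y>0$. For $t\ne t_0$, (27) gives

$$D(w\bar U)\le w\big(\dot U+\alpha|\bar U|\big)\le w\Big(-\frac{c_7}{2}|X|^2+2\tilde\beta^2\Big).$$

Integrating, and using $|\tilde\beta|\le2$ and (28), we find

$$\frac{c_7}{2}Y\le4\int_{\tau_1}^{\tau_2}w|\tilde\beta|\,dt+c_9\big(w(\tau_1)+w(\tau_2)\big)\le\Big(\frac4\alpha+\frac{4c_9}{h}\Big)\varepsilon Y .$$

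The numbers $c_7,c_9,\alpha,h$ do not depend on $m$, whereas $\varepsilon\to0$ as $m\to\infty$. This contradicts $Y>0$. Hence $\xi$ is bounded, and Step 1 completes the proof. $\square$

**Remark 3.2.** Theorem 3.2 determines what is possible in principle. Its search may take very long, and (21) is the natural law to implement. Neither theorem asserts Lyapunov stability or robustness to persistent sensor noise, under which $k$ and $\xi$ may drift.

### D. Lower Bounds on the Controller Order

The lower bounds rest on the limit-set form of the internal model principle [20] and on a dimension count. A related obstruction for linear internal models of time-varying plants appears in [21].

Fix a law (7), a time $T>0$ and a continuous function $\bar r$ on $[0,T]$, of the same form as $r_d$, with first two components $\bar q_d$ and $\bar\omega_d$. Let $\mathcal U$ be the set of all outputs on $[0,T]$ of the two systems

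$$\dot{\bar\chi}=\psi(\bar\chi,\sigma\bar q_d,\bar\omega_d,\bar r),\qquad \bar u=\phi(\bar\chi,\sigma\bar q_d,\bar\omega_d,\bar r),\qquad \sigma=\pm1 . \tag{29}$$

**Lemma 3.4.**

(a) Suppose that a bounded closed-loop solution satisfies (8). If, for some $t_m\to\infty$, $r_d(t_m+\cdot)\to\bar r$ and $u^*(t_m+\cdot)\to u^*$ uniformly on $[0,T]$, then $u^*|_{[0,T]}\in\mathcal U$.

(b) If $S:C([0,T],\mathbb R^3)\to\mathbb R^p$ is a bounded linear map and $p>n_\chi$, then $S\mathcal U$ has Lebesgue measure zero.

*Proof:* (a) By (8) and continuity, $q-\sigma q_d\to0$ for a fixed sign $\sigma$. Both $\chi$ and $\dot\chi$ are bounded. By the Arzelà–Ascoli theorem, a subsequence of $\chi(t_m+\cdot)$ converges uniformly to a solution of (29). Along it, $u(t_m+\cdot)$ converges uniformly to the corresponding output $\bar u$.

By (8) and (11), $s\to0$ and $f\to0$. Integrating the second equation of (10) over $[t_m,t_m+t]$ and passing to the limit gives $\int_0^t(\bar u-u^*)\,d\tau=0$ for all $t\in[0,T]$. Thus $\bar u=u^*$ on $[0,T]$.

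(b) For each $\sigma$, the initial values for which (29) has a solution on $[0,T]$ form an open subset of $\mathbb R^{n_\chi}$. On this set, $\bar\chi(0)\mapsto S\bar u$ is locally Lipschitz by Gronwall's inequality. A locally Lipschitz image of a subset of $\mathbb R^{n_\chi}$ is a null set in $\mathbb R^p$ when $p>n_\chi$. $\square$

**Theorem 3.3.**

(a) If a law (7) solves Problem 2.1 for one admissible spacecraft and one reference with constant $\omega_d$, then $n_\chi\ge3N+3$.

(b) Suppose that $\omega_d$ and $\dot\omega_d$ are almost periodic in the sense of Bohr, and that $\omega_d$ is not a trigonometric polynomial. If a law (7) solves Problem 2.1 for this one reference and all admissible spacecraft with $\bar n$ modes, then $n_\chi\ge\bar n$. This holds even if only $d=0$ is considered.

*Proof:* (a) For $d\in\mathcal D$, the pair $(r_d,u^*)$ is a trigonometric polynomial. It is therefore a uniform limit of its own translates along some sequence $t_m\to\infty$. Lemma 3.4(a), with $T=1$ and $\bar r=r_d$, shows that

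$$\omega_d^\times J\omega_d-d\in\mathcal U\qquad\text{for every }d\in\mathcal D .$$

Choose parameters in (4) with nonzero amplitudes and distinct positive frequencies. Up to nonzero factors, the $3N_i+1$ partial derivatives of $d_i$ with respect to its parameters are

$$1,\qquad \sin(b_{ij}t+l_{ij}),\qquad \cos(b_{ij}t+l_{ij}),\qquad t\cos(b_{ij}t+l_{ij}).$$

These functions are linearly independent on $[0,1]$. Hence their values at some $3N_i+1$ times form a nonsingular matrix. Let $S$ sample the $i$th component at these times, for $i=1,2,3$. By the inverse function theorem, $S\mathcal U$ contains a nonempty open subset of $\mathbb R^{3N+3}$. Lemma 3.4(b) gives the claim.

(b) By the uniqueness theorem for almost periodic functions, some component $\omega_{di}$ has infinitely many nonzero Fourier coefficients. For $\theta\in(0,1)^{\bar n}$, consider the admissible spacecraft

$$J=(\bar n+1)I,\quad C=I,\quad K=\operatorname{diag}(1,\dots,\bar n),\quad \delta=\mathbf e_i\big(\sqrt{\theta_1},\dots,\sqrt{\theta_{\bar n}}\big).$$

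Let $x_j$ be the solution of $\ddot x_j+\dot x_j+jx_j=-\dot\omega_{di}$ that is bounded on $\mathbb R$. For $d=0$, (9) becomes

$$u^*_\theta=(\bar n+1)\dot\omega_d+\mathbf e_i\sum_{j=1}^{\bar n}\theta_j\ddot x_j .$$

Suppose that $\sum_j\alpha_j\ddot x_j=0$ on $[0,\infty)$. Taking Fourier coefficients shows that the rational function $\sum_j\alpha_j/(\lambda^2+\lambda+j)$ has infinitely many zeros, so it vanishes identically. Its summands have distinct poles, so all $\alpha_j$ are zero. The functions $\ddot x_j$ are thus linearly independent on $[0,\infty)$. Their values at some $\bar n$ times, lying in an interval $[0,T]$, form a nonsingular matrix. Let $S$ sample the $i$th component at these times.

Choose $t_m\to\infty$ such that the translates of $(\omega_d,\dot\omega_d)$ converge to $(\omega_d,\dot\omega_d)$ uniformly on $\mathbb R$, and such that $q_d(t_m)$ converges. Then $r_d(t_m+\cdot)$ converges uniformly on $[0,T]$ to a limit $\bar r$ that does not depend on $\theta$.

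The functions $x_j$ and $\dot x_j$ are convolutions of $\dot\omega_{di}$ with integrable kernels. Hence $u_\theta^*(t_m+\cdot)\to u_\theta^*$ uniformly. By Lemma 3.4(a), $S\mathcal U$ contains the open set $\{Su^*_\theta:\theta\in(0,1)^{\bar n}\}$. Lemma 3.4(b) gives $n_\chi\ge\bar n$. $\square$

Combining the three theorems yields the following statements about laws of the form (7).

**Corollary 3.1.**

(a) For constant $\omega_d$, the least order that solves Problem 2.1 is $3N+3$, for every nonempty family of admissible spacecraft.

(b) For a reference with almost periodic $\omega_d$ and $\dot\omega_d$, Problem 2.1 is solvable for the family of all admissible spacecraft if and only if $\omega_d$ is a trigonometric polynomial.

(c) For all references and all admissible spacecraft with $n\le\bar n$, the least order lies between $\max\{3N+3,\bar n\}$ and $84(\bar n+\bar N)+70$. Thus Theorem 3.1(a) is optimal in order up to an absolute constant factor.

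## IV. Example

We illustrate the results analytically for $N_1=N_2=N_3=1$. This class contains the disturbance used in the example of [1].

For constant $\omega_d$, (19) gives $E_i=[1\ \ 3\ \ 3]$ and $\Phi_i=v_{i2}$. With $s=\omega-\omega_d+q_{ev}$, the law (21) becomes

$$\begin{aligned}
u_i&=v_{i1}+(3-\hat a_i)v_{i2}+3v_{i3}-k(1+|s|^2)s_i,\\
\dot v_{i1}&=v_{i2},\qquad \dot v_{i2}=v_{i3},\qquad \dot v_{i3}=-\hat a_iv_{i2}-k(1+|s|^2)s_i,\\
\dot{\hat a}_i&=v_{i2}s_i,\qquad \dot k=|s|^2+|s|^4 .
\end{aligned}$$

This law has 13 states. It applies without change to the four-mode spacecraft of [1] and to every other admissible spacecraft. The law (23) has 12 states, and no law (7) with 11 states solves the problem.

For comparison, consider the design of [1] with six unknown inertia entries, three biases and $N$ unknown frequencies. It uses $2N+3$ states for the internal model, $6(2N+3)$ for the compensator and at least $7N+6$ for the estimates. Here this amounts to at least 90 states.

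Two periodic manoeuvres illustrate Corollary 3.1(b). For $\omega_d=\mathbf e_1\sin t$, Theorem 3.1(b) gives one law with 31 states for any number of modes. The angular velocity $\omega_d=\mathbf e_1/(2-\cos t)$ is also analytic and periodic, but it has infinitely many harmonics. Tracking it on all admissible spacecraft with $\bar n$ modes requires at least $\bar n$ states, and Theorem 3.1(a) achieves it with $84\bar n+154$.

## V. Conclusion

A damped flexible spacecraft can track any reference with bounded angular velocity and acceleration under multi-tone disturbances, by smooth feedback that knows only bounds on the numbers of tones and modes. Among time-invariant, locally Lipschitz laws with bounded state, and for almost periodic angular velocity and acceleration, the bound on the modes is needed exactly when the angular velocity has infinitely many frequencies. For rest-to-rest and constant-rate manoeuvres, the least order in this class is $3N+3$, whether or not the spacecraft is known. We have not determined whether a polynomial law can attain this order without parameter bounds.

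## References

[1] Z. Bao, M. Lu, F. Deng, and J. Chen, "Attitude tracking of uncertain flexible spacecraft systems subject to unknown external disturbances," arXiv:2403.12542, 2024.

[2] J. Ahmed, V. T. Coppola, and D. S. Bernstein, "Adaptive asymptotic tracking of spacecraft attitude motion with inertia matrix identification," *J. Guid. Control Dyn.*, vol. 21, 1998.

[3] Z. Chen and J. Huang, "Attitude tracking and disturbance rejection of rigid spacecraft by adaptive control," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] A. Sanyal, A. Fosbury, N. Chaturvedi, and D. S. Bernstein, "Inertia-free spacecraft attitude trajectory tracking with internal-model-based disturbance rejection and almost global stabilization," in *Proc. Amer. Control Conf.*, 2009.

[5] Z. Chen and J. Huang, "Attitude tracking of rigid spacecraft subject to disturbances of unknown frequencies," *Int. J. Robust Nonlinear Control*, vol. 24, 2014.

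[6] C. Zhong, Z. Chen, and Y. Guo, "Attitude control for flexible spacecraft with disturbance rejection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 53, 2017.

[7] C. He and J. Huang, "A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances," arXiv:2601.09471, 2026.

[8] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

[9] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[10] V. Natarajan and G. Weiss, "Minimal order controllers for output regulation of nonlinear systems," arXiv:1901.01389, 2019.

[11] G. Pin, Y. Wang, B. Chen, and T. Parisini, "Identification of multi-sinusoidal signals with direct frequency estimation: An adaptive observer approach," *Automatica*, vol. 99, 2019.

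[12] V. O. Nikiforov, "Adaptive non-linear tracking with complete compensation of unknown disturbances," *Eur. J. Control*, vol. 4, 1998.

[13] A. Serrani, A. Isidori, and L. Marconi, "Semiglobal nonlinear output regulation with adaptive internal model," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[14] J. C. Willems and C. I. Byrnes, "Global adaptive stabilization in the absence of information on the sign of the high frequency gain," in *Analysis and Optimization of Systems*. Springer, 1984.

[15] X. Ye and J. Huang, "Decentralized adaptive output regulation for a class of large-scale nonlinear systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[16] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[17] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

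[18] I. Tyukin, E. Steur, H. Nijmeijer, and C. van Leeuwen, "Non-uniform small-gain theorems for systems with unstable invariant sets," *SIAM J. Control Optim.*, vol. 47, 2008.

[19] F. Mazenc, M. de Queiroz, and M. Malisoff, "Uniform global asymptotic stability of a class of adaptively controlled nonlinear systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[20] C. I. Byrnes and A. Isidori, "Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[21] J. Zha and Z. Zhang, "Robust output regulation of uncertain linear time-varying systems," arXiv:2601.17464, 2026.
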